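# Learning in the D2D Matching Game: Averaging Can Run Any Program, Caution Reaches Stability in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cellular users (CUs) that pay device-to-device (D2D) relays with air time face a matching game. Its stable matchings are the pure equilibria of a weakly acyclic proposal game. This paper asks which learning rules find them. We first show that rules based on average past payoffs can execute an arbitrary Boolean network, in a one-to-one market with a unique stable matching. Hence it is PSPACE-hard to decide whether fictitious play converges to that matching, and exponential weights can miss it forever with eight CUs. We then replace the average by the worst payoff in a finite memory. This rule reaches a stable matching in polynomial time in every market, from every state and without coordination. With unknown relay rates, it has logarithmically many unstable frames, with constants polynomial in the network size.

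**Index Terms**—Cooperative D2D communication, matching game, incomplete information, fictitious play, convergence time.

## I. Introduction

In cooperative D2D communication, a D2D transmitter relays the traffic of a CU and receives part of the CU's frame in return. Yuan, Yang, Feng and Hu [1] fix this share by Nash bargaining and seek a stable matching (SM) [2] when the relay rates are unknown. They recast the problem as a non-cooperative game in order to use the learning theory of such games. Using [3], they show that the game is weakly acyclic, and that a better-reply rule with memory converges in probability.

That result leaves two questions. Do the standard learning rules solve this game? Does any simple, self-interested rule solve it quickly? No convergence rate is given in [1], and it is left undecided whether a longer memory helps.

On the first question, the closest work is by Etesami and Srikant [4]. They prove that exponential weights converges in hierarchical markets, and locally in general markets. Learning can cycle [5] or compute [6] in arbitrary games, and best-reply dynamics can be PSPACE-hard in richer market games [7]. One-to-one matching looks much tamer. It is weakly acyclic, and it corresponds to circuits that cannot copy a signal [8].

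On the second question, random better and best replies can take exponential time [9]. The conflict-avoiding bandit rule of Liu, Ruan, Mania and Jordan [10] likewise has a regret bound exponential in the number of players. Polynomial bounds are known for purpose-built protocols [11], [12]; see [13] for changing populations. Memory is known to speed up price discovery when utility is transferable [14].

This paper answers both questions. Learners that respond to averages can copy and regenerate signals, and so can run any program (Theorems 1 and 2). Learners that respond to the worst recent outcome always converge in polynomial time (Theorems 3 and 4). To our knowledge, no best-reply rule was previously known to do so in all markets. Section IV shows that, for the better-reply step of [1], the recovery time can grow exponentially with the memory.

## II. System Model and Problem Formulation

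### A. System Model

There are $M$ CUs and $N$ D2D pairs. CU $m$ has direct rate $R_m$, and expected relay rate $R_{mn}$ with pair $n$. Pair $n$ has rate $D_{mn}>0$ on the channel of CU $m$. As in [1], Nash bargaining gives pair $n$ the time share

$$\alpha_{mn}=\left[\frac{R_{mn}-R_m}{2R_{mn}}\right]_{\alpha_L}^{\alpha_U},$$

where the brackets denote clipping and $0<\alpha_L\le\alpha_U<1$. The CU's *gain* and the pair's utility are

$$U_{mn}=(1-\alpha_{mn})R_{mn}-R_m,\qquad V_{mn}=\alpha_{mn}D_{mn}. \tag{1}$$

Both are continuous and nondecreasing in $R_{mn}$.

Unlike [1], we let $D_{mn}$ depend on the channel. Suitable rates then realize any nonnegative gains, together with any rankings of the CUs by the pairs.

*Information assumption:* Theorems 1–3 treat the rates as fixed numbers. In Theorem 4, CU $m$ learns $R_{mn}$ only from samples obtained while cooperating with pair $n$.

### B. Matching Based Framework

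CUs rank pairs by $U_{mn}$ and pairs rank CUs by $V_{mn}$, with ties broken by a fixed order. Pair $n$ is *acceptable* to CU $m$ if $U_{mn}>0$. We call these data a *market*.

**Definition 1.** A matching is *stable* if every matched CU has an acceptable partner and no $(m,n)$ *blocks* it. Blocking means that $n$ is acceptable to $m$ and each prefers the other to its present situation.

The game of [1] is played in frames $0,1,2,\dots$. Each CU proposes to one pair or takes the idle action $b_0$, and each pair accepts its best proposer. Pair $n$ is *open* to CU $m$ in a frame if no CU that it prefers to $m$ proposes to it. Otherwise it is *closed* to $m$.

Proposing to $n$ pays $U_{mn}-\theta$ if $n$ is open, and $-\theta$ otherwise. Idling pays $0$. The cost $\theta\ge0$ is smaller than $1/2$ and than every positive gain.

## III. Learning for Matching with Incomplete Information

### A. Learning from Average Payoffs

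Let $f_{mn}(t)$ be the fraction of the first $t$ frames in which $n$ was open to $m$. The average payoff of proposing to $n$ is $U_{mn}f_{mn}(t)-\theta$. An action in frame $t$ is a *$\delta$-best reply* if its average payoff is within $\delta$ of the largest. *Fictitious play* always chooses a $0$-best reply.

A *Boolean network* has nodes $0,\dots,r$, where node $0$ is the *clock*. It starts from a state $x^1$ with $x_0^1=1$ and evolves by

$$x_g^{\ell+1}=x_0^\ell\wedge\phi_g(x^\ell).$$

Each $\phi_g$ is an AND (possibly empty) or a nonempty OR of nodes among $1,\dots,r$. The network *halts* if $x_0^\ell=0$ for some $\ell$. All later states are then zero.

**Theorem 1.** From a Boolean network one can construct, in polynomial time, a number $\delta>0$ and a market with distinguished CUs $z,S_0,\dots,S_r$. Each CU has its own pair, called its *home*. Matching everyone to its home is the unique SM. The market without $z$ also has a unique SM, denoted $\mu^*$.

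Consider any play and any $t_0\ge1$. Call frame $t$ *regular* if

- $t<t_0$ and every CU proposes to its home, or
- $t\ge t_0$, CU $z$ does not propose to its home, and every other CU plays a $\delta$-best reply.

Suppose that, for every $t\ge t_0$, at most $\delta t$ of the first $t$ frames are irregular. Then there are successive intervals $I_\ell=[a_\ell,4a_\ell)$, with $a_\ell\ge4^\ell$, such that:

1. In the regular frames of $I_\ell$, CU $S_g$ is away from home if and only if $x_g^\ell=1$.
2. If $x_0^\ell=1$, no regular frame before $I_\ell$ yields $\mu^*$.
3. If the network halts, every sufficiently late regular frame yields $\mu^*$.

*Proof.* A signal will be a period during which a CU is away from home.

**Construction.** Each CU has gain $1$ at its home, which ranks it first. It has a larger gain at some other homes, its *targets*, and gain $0$ elsewhere. A pair ranks the CUs that target it directly after its owner. CU $z$ has no target. The other CUs are of two kinds.

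- An *eager* CU has gain $2\cdot4^k$ at a target of *reach* $k$.
- A *patient* CU with *delay* $k$ has one target, with gain $(1-4^{-k}/2)^{-1}$.

Each node has one incoming wire from the clock and one from each of its arguments. Number all wires $1,\dots,Q$, with the clock wires first. Put $P=100(Q+4)$ and $\delta=4^{-P-2}$.

The homes of $z,S_0,\dots,S_r$ are each targeted by $Q+1$ *readers*. Reader $c$ is patient with delay $100c$, and a reader with larger $c$ is ranked higher. If wire $c$ leaves node $p$, its *tap* is reader $c$ of $S_p$.

Let $c_0<\dots<c_q$ be the wires into node $g$, so $c_0$ is its clock wire. Give their taps the following *ends* $d_i$.

- For AND, $d_i=100c_{i+1}+50$ for $i<q$, and $d_q=P+50$.
- For OR, $d_0=100c_q+50$, and $d_i=P+50$ for $i\ge1$.

If $x_g^1=1$, reader $c_0$ of $z$ is a further tap of $g$, with end $P+50$. Node $g$ has three CUs:

| CU | Kind | Targets | Reach or delay |
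|---|---|---|---|
| $C_g$ | eager | homes of the taps of $g$ | $d-100c-100$ for a tap with number $c$ and end $d$ |
| $F_g$ | patient | home of $C_g$ | $P-100c_0$ |
| $S_g$ | eager | home of $F_g$ | $P-200$ |

All reaches and delays lie between $1$ and $P$, so the gains have $O(P)$ bits.

**Uniqueness.** In an SM, every CU holds its home or a target. If $z$ is absent, its home must go to its reader $Q+1$, whose own home is nobody's target. Any other CU that is not at home displaces the owner of a target, so such CUs form cycles. Every cycle contains a tap that holds the home of some $S_g$. Reader $Q+1$ of $S_g$ would then block. So there is no cycle, and the SM, which exists by [2], is unique in both markets.

**Local rules.** For $j\ge0$, *epoch* $j$ consists of the frames $4^jt_0\le t<4^{j+1}t_0$. Epoch $-1$ consists of the frames before $t_0$. A statement about an earlier epoch is read as one about epoch $-1$.

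A CU is *home* in an epoch if it proposes to its home in all regular frames of that epoch. It is *away* if it proposes to a target in all of them. We use *open* and *closed* for epochs in the same way. Idling and pairs with gain $0$ are never $\delta$-best replies.

Let $t$ lie in epoch $j\ge0$, and write $f=f_{mn}(t)$. An epoch contains at least three quarters of all frames up to its end. Hence

$$\begin{aligned}
n\text{ open in some epoch } i<j&\ \Longrightarrow\ f\ge\tfrac34\,4^{i-j}-\delta,\\
n\text{ closed in all epochs } i,\dots,j&\ \Longrightarrow\ f\le4^{i-j}+\delta .
\end{aligned}\tag{2}$$

The same holds for $1-f$ with open and closed exchanged. This gives three rules.

**(E)** An eager CU is away in epoch $j$ if some target, of reach $k$, is open in one of the epochs $[j-k,j-1]$. It is home if each target, of reach $k$, is closed throughout $[j-k-1,j]$.

Indeed, by (2) the average gain at the target is at least $11/8$ in the first case and at most $5/8$ in the second.

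**(P)** A patient CU with delay $k$ is home in epoch $j$ if its target is closed in one of the epochs $[j-k,j-1]$. It is away if its target is open throughout $[j-k-1,j]$.

To see this, put $\kappa=4^{-k}$. The CU is indifferent when $1-f=\kappa/2$. In the two cases, (2) gives $1-f\ge3\kappa/4-\delta$ and $1-f\le\kappa/4+\delta$. So the payoff difference is at least $\kappa/4-\delta>\delta$.

**(S)** Suppose a patient CU's target is open throughout an interval of epochs. Then there is $v$ such that, within the interval, the CU is home before epoch $v$ and away from epoch $v+2$ on.

Here the number $C$ of earlier regular closed frames is constant, and $C/t\le1-f\le C/t+\delta$. The action is therefore determined unless $\kappa/4<C/t<3\kappa/4$. This range of $t$ meets at most two consecutive epochs.

**Laps.** We say that a *lap with state $x$* starts at epoch $u$ if the following hold, with epochs counted from $u$.

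- **(H1)** Every tap with number $c$ is home in $[100c+113-P,\,0]$.
- **(H2)** Every $F_g$ is home in $[100-P,\,-10]$. It is away in epoch $10$ if $x_g=1$, and home in $[100-P,\,70]$ if $x_g=0$.
- **(H3)** $F_0$ is home in $[100-P,\,-1]$, and is away in epoch $2$ if $x_0=1$.

All targets are closed in epoch $-1$, and all delays are at least $100$. So by (P), lap $0$ starts at $u_0=0$ with state $x^0=0$. We show that if lap $\ell$ starts at $u_\ell$ with state $x^\ell$, then a lap with state $x^{\ell+1}$ starts at some $u_{\ell+1}\in[u_\ell+P,\,u_\ell+P+4]$.

First consider the readers of $z$. By (P), reader $c$ is home through epoch $100c-1$. Since the higher readers are still home, it is away in $[100c+1,100c+99]$. Reader $Q+1$ stays away forever. So reader $c\le Q$ is home forever from epoch $100c+113$. These readers therefore satisfy the conclusions below for readers of $S_0$ with $x_0=1$ in lap $0$. In later laps, their taps are always home.

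We now count epochs from $u_\ell$ and write $x=x^\ell$.

*Step 1: the lap begins quietly.* By (H2), (H3) and (E), every $S_g$ is home in epoch $-10$, and $S_0$ is home in epoch $-1$. By (P), reader $c$ is home in $[-9,100c-10]$. For a reader of $S_0$ this extends to $100c-1$.

Combine this with (H1). Since every end is at most $P+50$, rule (E) shows that $C_g$ is home in $[64,100c_0-1]$. By (P),

$$F_g\text{ is home in }[65,\,P-1]. \tag{3}$$

*Step 2: the readers copy the signal.* If $x_p=0$, then $S_p$ is home in $[-10,P-1]$, and its readers are home in $[-9,P+99]$.

If $x_p=1$, then (H2), (3) and (E) show that $S_p$ is away in $[11,P-190]$ and home in $[P-134,P-1]$. By Step 1, its home is open to reader $c$ in $[11,100c+90]$. So

$$\text{reader }c\text{ is away in }[100c+12,\,100c+90]. \tag{4}$$

For $p=0$, (H3) moves the left end of this interval to $100c+4$.

For $c\le Q$, the target is closed to reader $c$ during the intervals (4) of all higher readers, and during $[P-134,P-1]$. Successive closed epochs are at most $76$ apart. By (P),

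$$\text{reader }c\text{ is home in }[100c+113,\,P+99]. \tag{5}$$

*Step 3: $C_g$ joins the copies.* Call a tap *active* if it reads $S_p$ with $x_p=1$, or reads $z$ in lap $0$. To an active tap with number $c$ and end $d$, assign

$$\text{the inner interval }[100c+13,\,d-10]\quad\text{and the outer interval }[100c-9,\,d+13].$$

For taps reading $S_0$ or $z$, the inner interval starts at $100c+5$ instead. By (H1), Steps 1–2 and (E), $C_g$ is away on the inner intervals of its active taps. It is home in every epoch of $[64,P+99]$ outside their outer intervals.

*Step 4: $F_g$ tests for a gap.* If $x_g^{\ell+1}=1$, the choice of ends makes the inner intervals cover $[100c_0+5,P+40]$. By (P),

$$F_g\text{ is away in }[P+6,\,P+40]. \tag{6}$$

If $x_g^{\ell+1}=0$, choose $c$ as follows. For AND, take the number of an inactive wire into $g$. For OR, take $c_0$ if the clock wire is inactive, and $c_q$ otherwise. Then epoch $100c+70$ lies in no outer interval. Neither does epoch $P+64$. So $C_g$ is home in both epochs, and (3) and (P) give

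$$F_g\text{ is home in }[65,\,P+100]. \tag{7}$$

*Step 5: timing errors do not accumulate.* If $x_0^{\ell+1}=1$, then (S), (3) and (6) give $v\in[P,P+4]$ such that $F_0$ is home in $[65,v-1]$ and away in epoch $v+2$. Otherwise take $v=P$. Put $u_{\ell+1}=u_\ell+v$. Then (H1) follows from Step 2. Conditions (H2) and (H3) follow from (3), (6), (7) and the choice of $v$. This completes the induction.

**Conclusion.** Let $I_\ell$ be epoch $u_\ell+11$. Step 2 gives claim 1.

If $x_0^\ell=x_0^{\ell+1}=1$, then in lap $\ell$, CU $S_0$ is away in $[3,P-190]$ and $C_0$ is away in $[100c_0+5,P+40]$. These intervals overlap, and the second overlaps the first interval of the next lap. In lap $0$, reader $Q+1$ of $z$ stays home until after $C_0$ has left. This proves claim 2.

If the network halts, Steps 1–4 eventually place every CU other than $z$ at home, except reader $Q+1$ of $z$. This proves claim 3. ∎

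We apply Theorem 1 to fictitious play and to two further kinds of learner.

Under *exponential weights*, a CU explores uniformly with probability $\epsilon_t$. Otherwise it chooses action $b$ with probability proportional to $\exp(\eta_tW_b(t))$. We assume $\epsilon_t\downarrow0$ and $t\eta_t\to\infty$.

- With full feedback, $W_b(t)$ is the cumulative payoff of $b$.
- With bandit feedback, the cumulative gain in $W_b(t)$ is replaced by the sum of the gains actually received from $b$, each divided by the probability with which $b$ was chosen. In this case we assume $t\epsilon_t=\Omega(\log t)$.

Adapting [15], call a rule *mean-based* if for every $\gamma>0$ there is $t_\gamma$ with the following property. Whatever the other CUs do, with probability at least $1-\gamma$, for all $t\ge t_\gamma$, at most $\gamma t$ of its first $t$ actions fail to be $\gamma$-best replies.

**Theorem 2.** The following hold in markets with a unique SM.

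(a) Given the market and the first action profile, it is PSPACE-hard to decide whether fictitious play converges to the SM. Convergence can take $2^{2^{M^{\Omega(1)}}}$ frames.

(b) There is a market with eight CUs in which exponential weights, with either feedback, has a positive probability that the fraction of stable frames tends to $0$.

(c) There is a market with eight CUs with the following property. Suppose all CUs are mean-based, and the fraction of stable frames tends to $1$ with probability $p$. If instead one particular CU leaves in frame $t_0$, this fraction tends to $0$ with probability at least $p-o(1)$ as $t_0\to\infty$.

*Proof.* For (a) and (b), give $z$ gain $0$ at its home and gain $1$ at a new pair that ranks it first. The unique SM is then $\mu^*$, with $z$ at the new pair.

(a) Take a deterministic polynomial-space machine that either accepts or runs forever. One of its steps is computed by a circuit of polynomial size. Carry each bit together with its complement, which makes the circuit monotone. AND every output with the signal "not accepting". Pad the circuit into layers and feed the last layer back into the first.

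Start with the initial configuration in the first layer and zeros in the others. Let $\phi_0$ be the OR of all circuit nodes. Exactly one layer is nonzero until the machine accepts, so the network halts if and only if it accepts.

Start fictitious play with every CU at home and take $t_0=1$. All frames are regular, so Theorem 1 gives the reduction. A $k$-bit counter gives a market of size polynomial in $k$ that converges only after at least $4^{2^k}$ frames.

(b) Use the network $x_0^{\ell+1}=x_0^\ell$. It has $Q=1$, so its market has eight CUs. Condition on every CU proposing to its home in the first $t_0$ frames. This event has positive probability.

With full feedback the scores are exact. With bandit feedback, consider a CU other than $z$ during these frames. Its home leads by at least $t/2$, so its probability of choosing home tends to $1$. Its home score at $t_0$ therefore has error $o(t_0)$. Its other scores are exact, because its targets were closed. The scores of $z$ are exact, except that the new pair is short by $t_0$.

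After $t_0$, each score error changes by a martingale whose increments and conditional variances are $O(1/\epsilon_t)$. Freedman's inequality [16] bounds the probability of a maximal deviation $a$ by $2\exp(-a^2/(2v+2ab))$, where $b$ bounds the increments and $v$ the total conditional variance. So a deviation of $\delta t/8$ somewhere in an epoch ending at $t'$ has probability at most $(t')^{-\Omega(1)}$. The sum over all epochs tends to $0$ as $t_0\to\infty$.

When no such deviation occurs, each CU other than $z$ fails to play a $\delta$-best reply with conditional probability at most $\epsilon_t+Ne^{-\eta_t\delta t/2}$, which tends to $0$. Once $t-t_0\ge\delta t/2$, the probability that $z$ chooses its home also tends to $0$.

By Azuma's inequality, for large $t_0$ and with conditional probability close to $1$, the irregular frames satisfy the hypothesis of Theorem 1 and have density $0$. Claim 2 of that theorem finishes the proof.

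(c) Use the same network without modifying $z$, and let $z$ leave. With probability at least $p-o(1)$, at most $\delta t_0/2$ frames before $t_0$ are irregular. Apply the definition of mean-based with arbitrarily small $\gamma\le\delta/16$. With probability $1-o(1)$, the later irregular frames number at most $\delta t/2$ for all $t\ge t_0$ and have density $0$. Again claim 2 applies. ∎

**Remark 1.** The construction does not rely on ties. If all gains are perturbed by at most $\delta/4$, a $\delta/2$-best reply is still a $\delta$-best reply for the original gains. It does rely on channel-dependent D2D rates. When $D_{mn}$ is independent of $m$, both sides rank partners by $R_{mn}/R_m$ up to ties, and the preference cycles used above cannot occur.

### B. Learning Algorithm

The signals above survive because an eager CU keeps proposing long after its target has closed. We now remove this effect.

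Give CU $m$ a memory of $L_m$ frames. Pair $n$ is *safe* for $m$ at frame $t$ if it was open to $m$ in all frames $t-L_m,\dots,t-1$. A *cautious best reply* is the best acceptable safe pair, or $b_0$ if there is none. It maximizes the worst payoff over the remembered frames. For $L_m=1$, the safe pairs are the plausible set of [10].

In each frame, a CU either *revises* to a cautious best reply or repeats its action.

**Theorem 3.** Let $E\le MN$ be the number of acceptable CU–D2D combinations. Suppose every CU revises at least once in any $\tau$ consecutive frames, and $(E+1)\tau<L_m\le L$ for all $m$. Then, from any initial actions and memories, the play is one fixed SM from frame $(3E+2)L$ on.

*Proof.* From frame $\tau$ on, every action is acceptable or idle.

*Step 1: the CUs acquire a floor.* This step is an iterated elimination argument in the spirit of [17]. For the analysis only, run deferred acceptance [2] on the acceptable combinations, with the D2D pairs proposing. It makes at most $E$ offers and ends in an SM $\mu_0$. Let its $j$-th offer go from $n_j$ to $m_j$, and put $t_j=\tau+j(L+\tau)$.

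We claim that from frame $t_j$ on, $m_j$ proposes to a pair at least as good as $n_j$. Consider a CU that $n_j$ prefers to $m_j$. Either it finds $n_j$ unacceptable, or it rejected $n_j$ for a better offer made before the $j$-th. By induction, it never proposes to $n_j$ from frame $t_{j-1}$ on. So $n_j$ is safe for $m_j$ from frame $t_{j-1}+L$ on, and the claim follows after one revision.

Thus, from frame $(E+1)L$ on, every CU's action is at least as good for it as its position in $\mu_0$. We consider only these frames.

*Step 2: clean frames are frequent.* Say that $(m,n)$ *spoils* frame $t$ if $m$ proposes to $n$ in that frame and $n$ is unsafe for $m$ at $t+1$. A frame is *clean* if nothing spoils it. Put $G=E\tau+1$, so that $L_m\ge G+\tau$.

Take a block of $G$ consecutive frames, and let $t$ be the first one spoiled by $(m,n)$. Pair $n$ was safe at the last revision of $m$. So it was closed to $m$ in some frame of $(t-\tau,t]$, and it stays unsafe for the rest of the block. CU $m$ leaves it by frame $t+\tau$ and does not return within the block.

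Hence each combination spoils at most $\tau$ frames of the block. Every such block therefore contains a clean frame.

*Step 3: the D2D pairs improve across clean frames.* No proposal is rejected in a clean frame, so the proposals form a matching $\nu$. By Step 1 and the stability of $\mu_0$, every pair matched in $\nu$ is matched in $\mu_0$. Also $|\nu|\ge|\mu_0|$. So all clean frames match the same set of D2D pairs.

Let $t<t'$ be consecutive clean frames, with matchings $\nu$ and $\nu'$. Since $t'-t\le G<L_m$, cleanness of $t'$ implies that

$$n\text{ ranks }\nu'(n)\text{ at least as high as every CU that proposed to }n\text{ in }[t,t']. \tag{8}$$

In particular, no pair's partner gets worse. So the matching changes at most $E$ times across clean frames.

*Step 4: an unstable matching must change.* Suppose $(m,n)$ blocks the matching $\nu$ of a clean frame $t$. Then $m$ prefers $n$ to its position in $\mu_0$. So $n$ is matched in $\mu_0$, and hence in $\nu$.

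Let $t'$ be the first clean frame with $t'\ge t+L+\tau$. By Step 2, $t'<t+2L$. If all clean frames in $[t,t']$ had matching $\nu$, then by (8), pair $n$ would be open to $m$ throughout $[t,t']$. It would be safe at the last revision of $m$ up to $t'$. CU $m$ would then play something at least as good as $n$ in frame $t'$, a contradiction.

A clean frame occurs by $(E+2)L$. So a stable clean frame occurs by $(E+2)L+2EL$. After it, each CU's partner is safe, and every acceptable pair that it prefers has just been closed. The next frame is therefore identical and clean, and so on forever. ∎

**Remark 2.** No randomness is needed. If all CUs revise in every frame, memory $MN+2$ gives convergence in $O(M^2N^2)$ frames.

Random inertia is also covered. Suppose each CU independently repeats its action with probability $\xi$, and put $T_0=(3E+2)L$. The schedule assumption fails in a given block of $T_0$ frames with probability at most $MT_0\xi^\tau$. If this is at most $1/2$, the expected convergence time is at most $2T_0$, because a stable clean frame persists under any schedule. For fixed $\xi<1$ and suitable $L$, this is $O(M^2N^2\log(MN))$.

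We now let the rates be unknown. Assume that the samples of each $R_{mn}$ are independent, nonnegative and $\sigma$-sub-Gaussian with mean $R_{mn}\le R_{\max}$. An optimistic rate raises both the CU's interest in a pair and the time share that it offers. So no separate exploration bid is needed.

> **Algorithm 1: Cautious best reply with optimistic rates (CU $m$, failure probability $p$)**
>
> 1. Set $\bar R_{mn}=R_{\max}$ for every $n$.
> 2. In each frame, compute gains and time shares from $\bar R_{mn}$.
> 3. When revising, play a cautious best reply. Otherwise repeat the last action.
> 4. Record which pairs were open. If accepted, record a rate sample.
> 5. When the number $k$ of samples from pair $n$ reaches $1,2,4,\dots$, replace $\bar R_{mn}$ by the smaller of itself and the sample mean plus $w_k=\sigma\sqrt{2\ln(4MNk/p)/k}$.

Assume there is $\Delta>0$ such that raising each rate by at most $\Delta$ changes no ranking and no acceptability. This holds for generic rates. Let $k_0$ be the least power of two with $2w_{k_0}\le\Delta$. Up to a logarithmic factor, $k_0=O(1+\sigma^2/\Delta^2)$.

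**Theorem 4.** Assume the conditions of Theorem 3 with $E$ replaced by $MN$. With probability at least $1-p$, for every $T$, at most

$$(MN\log_2(2T)+1)(3MN+2)L+MNk_0$$

of the first $T$ frames are unstable. On the same event, the play is eventually one fixed SM, and its time shares converge to the Nash bargaining values.

*Proof.* By a union bound, with probability at least $1-p$ every sample mean used in line 5 is within $w_k$ of its rate. On this event, $\bar R_{mn}\ge R_{mn}$ always, and $\bar R_{mn}\le R_{mn}+\Delta$ after $k_0$ samples.

The market defined by the rates $\bar R$ changes at most $MN\log_2(2T)$ times in $T$ frames. Theorem 3 allows arbitrary initial memories. So the play is stable for this optimistic market, except in the first $(3MN+2)L$ frames after the start or after a change.

Consider a matching that is stable for the optimistic market, and in which every matched combination has at least $k_0$ samples. Its partners are truly acceptable, by the choice of $\Delta$. Suppose $(m,n)$ blocks it in the true market. It still blocks after the matched rates are raised by at most $\Delta$. By monotonicity in (1), it still blocks after $R_{mn}$ is raised to $\bar R_{mn}$. This is a contradiction.

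Each remaining unstable frame therefore supplies one of the first $k_0$ samples of some rate. There are at most $MNk_0$ such frames, which proves the bound.

Finally, each $\bar R_{mn}$ either becomes constant or decreases to $R_{mn}$. Two estimates of the second kind eventually give the true order. An estimate of the second kind crosses a constant at most once. So all optimistic preferences are eventually constant, and by Theorem 3 so is the play. Its matched rates are sampled forever, which proves the last claim. ∎

### C. Implementation Issues

A CU needs one counter per D2D pair, holding the number of frames since that pair was last closed to it. Each frame takes $O(N)$ operations. The CUs need no common phases or turn order, and their memories may differ.

The only feedback beyond the rate sample is which pairs were open. When D2D rates do not depend on the channel, the broadcast proposal list of [1] provides it. Otherwise, it suffices that each pair reports its rates $D_{mn}$ once and announces the offer it accepts in each frame.

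## IV. Numerical Example

The gains in Theorem 1 are extreme. This section gives a small market with moderate gains. Its figures follow from the argument below; no simulation is used.

There are seven CUs. Each has gain $1$ at its home, which ranks it first.

- For $i=2,\dots,6$, CU $i$ has gain $2$ at the home of CU $i-1$.
- CUs $1$ and $7$ have gains $4$ and $4/3$ at the home of CU $6$, which ranks $7$ above $1$.

All other gains are $0$. Everyone at home is the unique SM, since CU $7$ blocks the only cycle.

Let the CUs use the better-reply step of [1], with known rates and no exploration. A CU repeats its action with probability $\xi$. Otherwise it moves to an action with a higher average payoff over the last $L$ frames, if one exists. Let $60$ divide $L$, and start with the SM filling the memory. Suppose CU $6$ is switched off for $L$ frames and then returns home.

**Proposition 1.** The probability that the SM is played within $T$ frames of the start of the outage is at most $7T\xi^{L/30}$.

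*Proof.* Except with this probability, every CU revises in each $L/30$ consecutive frames. Measure time in units of $L$ frames, and put $\varepsilon=1/30$.

Suppose a target with gain $U$ is open during $[a,b)$, where $b-a>1/U+\varepsilon$, and is closed for a unit of time on either side. The CU then leaves home at $a+1/U$ and returns at $b+1-1/U$, each with a lag of at most $\varepsilon$. Its average gain while away stays at least $1-4\varepsilon>\theta$, so it takes no other action.

Let CU $6$ be absent during $[0,w)$, with $1\le w\le3/2$. CU $7$ arrives at its target at a time $h\in[3/4,3/4+\varepsilon]$ and is back home before time $2$. So the target of CU $1$ is open exactly during $[0,h)$. By induction on $i=1,\dots,6$, CU $i$ leaves and returns in the intervals

$$\left[\tfrac i2-\tfrac14,\ \tfrac i2-\tfrac14+i\varepsilon\right]\quad\text{and}\quad\left[\tfrac i2+1,\ \tfrac i2+1+(i+1)\varepsilon\right].$$

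Thus CU $6$ leaves again no earlier than time $11/4$, for a duration between $1$ and $3/2$. Successive absences of each CU are more than one unit apart, so the argument repeats. Absences of consecutive CUs overlap, so the SM is never played. ∎

Take $\xi=0.2$, as in [1], and $L=600$. With probability at least $1/2$, averaging has not recovered after $6\times10^{12}$ frames. For cautious best replies with the same memory and inertia, apply Theorem 3 with $E=14$ and $\tau=20$. They recover from any state within $26{,}400$ frames, except with probability below $2\times10^{-9}$.

## V. Conclusion

Weak acyclicity does not make the matching game solvable by standard learning rules. Learners that average their payoffs can carry out arbitrary computations, even when the SM is unique. Learners that guard against the worst recent outcome converge in polynomial time in every market, and they tolerate unknown rates. It remains open how short the memory can be while keeping polynomial convergence, and how often averaging fails in random networks.
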